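# Finding a Removable Variable with Nearly Linearly Many Conditional Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the step on which recursive causal structure learning rests: finding a variable that can be marginalized out of a maximal ancestral graph (MAG) without creating edges. The L-MARVEL algorithm of Akbari, Mokhtarian, Ghassami and Kiyavash spends quadratically many conditional independence (CI) tests before it removes its first variable. We show that this is unnecessary. Under the same assumptions, which allow latent variables and chordal selection bias, we give a randomized algorithm that always returns a removable variable. It performs $d^{O(1)}(n\log n+2^d)$ tests in expectation, where $n$ is the number of variables and $d$ is the sparsity parameter of L-MARVEL. Every algorithm needs $\Omega(n+d^22^d)$ tests. For fixed $d$, the recursion can therefore be run so that its cost is within a logarithmic factor of optimal after every removal. Two neighboring problems remain quadratic even for $d\le3$: finding a possible root cause, and finding a removable variable when the selection edges are not chordal.

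## 1 Introduction

Recursive methods learn a causal graph by discarding one variable at a time [1, 2, 3]. The discarded variable must be *removable*: the MAG of the remaining variables must be an induced subgraph of the original. Akbari et al. [1] characterized such variables in the presence of latent and selection variables. Their algorithm, L-MARVEL, learns the Markov equivalence class with $O(n^2+nd^22^d)$ CI tests, and they proved that this task requires $\Omega(n^2+nd2^d)$ tests.

That lower bound concerns the whole graph. We ask what a single step costs. **How many CI tests are needed to find one removable variable?**

To our knowledge, this question has not been studied, and no subquadratic bound was known even for DAGs of bounded in-degree. L-MARVEL and its relatives MARVEL and RSL [3] begin by computing every Markov boundary. The elimination method of [7] also begins with the moral graph. FCI+ [4], and the algorithms of [5, 6] that grow the graph from its sources, test every pair of variables. Nearly linear query bounds are known for tree-like undirected Gaussian models [8], but they use numerical covariance queries.

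There are two obstacles. First, walking from parent to child can take $n$ steps of $n$ tests each. Second, the direction of the walk is not locally visible. Consider the diamond $A\to B\to E\gets B'\gets A$, followed by a long directed path that starts at $E$. The end of the path is the only removable variable, yet tests within the path cannot tell its two directions apart. A graph may contain many such misleading branches, nested at many scales.

Our algorithm makes use of wrong turns. It descends as if the graph were undirected and chordal. If this does not lead to a removable variable, it exposes a collider, and the collider certifies a smaller region that contains a sink. Our contributions are the following.

- We give an algorithm, DIVE, that finds a removable variable with $d^{O(1)}(n\log n+2^d)$ tests in expectation (Theorem 1). Degrees and Markov boundaries may be as large as $n-1$.
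- For fixed $d$ and every $t$, the first $t$ steps of the recursion cost $O(tn\log n)$ tests, and $\Omega(tn)$ are necessary (Corollary 1).
- Finding one removable variable requires $\Omega(n+d^22^d)$ tests (Theorem 2).
- The speedup is impossible for a recursion that starts from the sources. It is also impossible without the chordality assumption of [1] (Theorem 3).

We build on two known ideas. A variable whose addition destroys an independence is not an ancestor of the variables involved (see [4]); in [5, 6] this is used to construct descendant-closed sets in DAGs. Our sampling step is an $\varepsilon$-net argument [15].

Section 2 fixes the notation. Section 3 describes the algorithm and states the bounds. The proofs are in the appendices.

## 2 Preliminaries and problem description

### 2.1 Terminology

We use the graphical terminology of [1, 9]. Let $\mathcal M$ be a MAG over a set $\mathbf O$ of $n$ variables. Each vertex is its own ancestor and descendant. A *district* is a connected component of the bidirected edges, possibly a single vertex. Its *block* consists of the district and its parents. A *sink* is a vertex without children. A set is *closed* if it contains the children of its members. Every nonempty closed set contains a sink, and its complement is ancestral.

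We write $A\perp B\mid\mathbf F$ for m-separation. **If $A$ or $B$ occurs in $\mathbf F$, it is understood to be deleted from $\mathbf F$.** Put

$$Mb(X)=\{Z\ne X: X\not\perp Z\mid\mathbf O\},\qquad Mb[X]=Mb(X)\cup\{X\},$$

$$Dep(X\mid\mathbf Q)=\{X\}\cup\{Z\notin\mathbf Q\cup\{X\}: X\not\perp Z\mid\mathbf Q\}.$$

Each of these sets costs fewer than $n$ tests.

Throughout, $d\ge1$ is an upper bound on the parameter $\Delta^+_{\rm in}(\mathcal M)$ of [1]. This parameter is the maximum, over vertices $X$, of the size of the set comprising the other members of the district of $X$, the parents of that district, and the undirected neighbors of $X$. In particular, blocks have at most $d+1$ vertices.

Call $\mathcal M$ *selection-chordal* if its undirected edges form a chordal graph. We use Theorems 1 and 2 of [1] in the following form.

- **(R1)** $X$ is removable if and only if both conditions hold:
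  1. Each child or undirected neighbor of $X$ is adjacent to every other vertex adjacent to $X$.
  2. If $(X,V_1,\dots,V_m,A)$ is a collider path and $X,V_1,\dots,V_m$ are parents of $Z\ne A$, then $A$ and $Z$ are adjacent.
- **(R2)** Suppose $\mathcal M$ is selection-chordal and $Mb(X)$ is known and has size $k$. Then $O(k^22^k)$ tests determine the vertices adjacent to $X$ and whether $X$ is removable. In particular, Markov equivalent selection-chordal MAGs have the same removable variables.

By (R1), a sink without undirected neighbors is removable. The converse holds up to Markov equivalence.

**Proposition 1.** *A selection-chordal MAG is Markov equivalent to a MAG without undirected edges whose blocks have at most $d+1$ vertices. A variable is removable if and only if it is a sink in some equivalent MAG without undirected edges.*

The removable variables are therefore exactly the possible final effects.

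### 2.2 Problem description

As in [1], the observed distribution is faithful to the projection $\mathcal M$ of a DAG with latent and selection variables. A CI test reports whether $A\perp B\mid\mathbf F$ for two variables $A,B$ and a set $\mathbf F$. Tests may be chosen adaptively and at random. The task is to output one removable variable.

For the upper bounds we assume, as [1] does, that $\mathcal M$ is selection-chordal. By Proposition 1, we may then analyze the algorithm **as if $\mathcal M$ had no undirected edges**. We do so in Sections 3.1–3.3 and Appendix B.

## 3 DIVE Algorithm

Let $b=4d(d+1)^2$. The routine **Scan**$(\mathbf F)$ computes $Mb(V)$ for each $V\in\mathbf F$. It applies (R2) whenever $|Mb(V)|\le d$, and returns the first removable variable it finds. Scan succeeds on every nonempty closed set, because the Markov boundary of a sink has at most $d$ elements.

> **Algorithm 1: DIVE.**
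> 1. Set $\mathbf C\gets\mathbf O$.
> 2. While $|\mathbf C|\ge2b$, run Attempt$(\mathbf C)$. If it returns a variable, output that variable. If it returns a set, replace $\mathbf C$ by that set.
> 3. Output Scan$(\mathbf C)$.

An attempt returns a removable variable, returns a nonempty closed set of size at most $|\mathbf C|/2$, or gives up.

### 3.1 Certifying closed sets

Two patterns of answers certify a closed set.

**Proposition 2.** *In each of the following cases, $O(n)$ tests produce a nonempty closed set with the stated property.*

1. **Reversal.** *If $A\perp B\mid\mathbf F$ and $A\not\perp B\mid\mathbf F'$ with $\mathbf F\subseteq\mathbf F'$, the set is disjoint from $\mathbf F\cup\{A,B\}$.*
2. **Leak.** *Let $\mathbf D=Dep(Y\mid\mathbf Q)$ with $Y\notin\mathbf Q$. Let $V\in\mathbf D$ and $Z\notin\mathbf D\cup\mathbf Q$. If $V\not\perp Z\mid\mathbf F'$ for a given $\mathbf F'\supseteq\mathbf O\setminus\mathbf D$, the set is contained in $\mathbf D$.*

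In particular, a member of $Mb(V)$ outside $\mathbf D\cup\mathbf Q$ gives a leak.

### 3.2 Guessing a set of descendants

Certified closed sets can be large. To force a small one, we guess a small closed set $\mathbf R$ and condition on its complement.

If $X$ is the last vertex of a block $\mathbf K$ in a topological order, then $Dep(X\mid\mathbf K\setminus\{X\})=De(X)$. Guessing $\mathbf K$ among all subsets of $Mb[X]$ would cost an exponential factor. For blocks that are maximal under inclusion, this can be avoided.

**Proposition 3.** *Given $Mb(X)$ of size at most $b$, $O(b^4)$ tests produce a list of at most $b+1$ sets containing $X$. Each listed set is contained in a block, and every maximal block containing $X$ is listed.*

The routine **Pick**$(\mathbf F)$ draws $X$ uniformly from $\mathbf F$ and gives up if $|Mb(X)|>b$. Otherwise it returns $X$ and a uniformly random set from this list.

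### 3.3 The descent

The descent works on $\mathbf R$ and a set $\mathbf W$ of at most $d$ variables outside $\mathbf R$. It conditions on the set $\mathbf P$ of all other variables. Write

$$\bar{\mathbf R}=\mathbf O\setminus\mathbf R=\mathbf P\cup\mathbf W,\qquad\Gamma(V)=Mb(V)\setminus\mathbf P,\qquad\Gamma[V]=\Gamma(V)\cup\{V\}.$$

For $\mathbf W\subseteq\mathbf U\subseteq\mathbf R\cup\mathbf W$, let $H_{\mathbf U}$ be the undirected graph on $\mathbf U$ that joins $A$ and $B$ when $A\not\perp B\mid\mathbf U\cup\mathbf P$. A vertex is *simplicial* if its neighbors form a clique.

The routine **Audit**$(\mathbf U)$ works on a copy $\mathbf U'$ of $\mathbf U$. Until $\mathbf U'=\mathbf W$, it deletes a simplicial vertex of $H_{\mathbf U'}$ outside $\mathbf W$ and recomputes $H_{\mathbf U'}$. After each deletion, it *checks* that no edge between the remaining vertices has disappeared.

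Every failed *check*, in Audit or in Algorithm 2, will exhibit a reversal or a leak. The attempt then stops and returns the closed set of Proposition 2, provided that set is contained in $\mathbf R$. It gives up if the set is not contained in $\mathbf R$, or if any instruction cannot be carried out.

> **Algorithm 2: Attempt$(\mathbf C)$.**
> 1. $(X,\mathbf K_X)\gets$ Pick$(\mathbf C)$ and $\mathbf R\gets Dep(X\mid\mathbf K_X\setminus\{X\})$. Give up if $|\mathbf R|>|\mathbf C|/2$. If $|\mathbf R|<b$, return Scan$(\mathbf R)$.
> 2. $(Y_0,\mathbf K_0)\gets$ Pick$(\mathbf R)$, $\mathbf Q_0\gets\mathbf K_0\setminus\{Y_0\}$ and $\mathbf D_0\gets Dep(Y_0\mid\mathbf Q_0)$. Give up if $\mathbf D_0\not\subseteq\mathbf R$. Set $\mathbf W\gets\mathbf K_0\setminus\mathbf R$.
> 3. *Check* that $Mb(Y_0)\subseteq\mathbf R\cup\mathbf K_X$. *Check* that $Y_0\not\perp A\mid\mathbf F\cup\bar{\mathbf R}$ for all $A\in\mathbf W$ and $\mathbf F\subseteq\mathbf K_0$.
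> 4. Set $(Y,\mathbf Q,\mathbf D,\mathbf U)\gets(Y_0,\mathbf Q_0,\mathbf D_0,\Gamma[Y_0])$. Repeat lines 5–9, giving up after $\lceil4\log_2|\mathbf R|\rceil+2$ rounds.
> 5. If $|\mathbf D|<b$, set $\mathbf T\gets\mathbf D$. Otherwise let $\mathbf T$ consist of $10b$ independent uniform samples from $\mathbf D$. *Check* that $\Gamma(V)\subseteq\mathbf D\cup\mathbf Q$ for all $V\in\mathbf T$. If $|\mathbf D|\ge b$, discard from $\mathbf T$ all $V$ with $|\Gamma(V)|>b$, and end the round if none remain.
> 6. Add $\Gamma[V]$ to $\mathbf U$ for every $V\in\mathbf T$, and run Audit$(\mathbf U)$. If $|\mathbf D|<b$, go to line 10.
> 7. Take a perfect elimination order of $H_{\mathbf U}$ that ends with $\mathbf Q$. Let $Y'$ be the first member of $\mathbf T$ in this order, and $\mathbf Q'$ the set of its later neighbors.
> 8. *Check* that $Y'\perp Z\mid\mathbf Q'\cup(\mathbf O\setminus\mathbf D)$ for all $Z\notin\mathbf D\cup\mathbf Q\cup\mathbf P$.
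> 9. Set $(Y,\mathbf Q,\mathbf D)\gets(Y',\mathbf Q',Dep(Y'\mid\mathbf Q'\cup\mathbf P))$.
> 10. Take $V\in\mathbf D$ simplicial in $H_{\mathbf U}$. *Check* that $Mb(V)\subseteq\mathbf D_0\cup\mathbf Q_0$.
> 11. *Check* that $A\not\perp B\mid Mb[V]\cup\bar{\mathbf R}$ for all distinct $A,B\in Mb[V]$. Give up if $|Mb(V)|>d$.
> 12. *Check* that $A\not\perp B\mid\mathbf F\cup\bar{\mathbf R}$ for all distinct $A,B\in Mb[V]$ and all $\mathbf F\subseteq Mb[V]$. Return Scan$(\{V\})$.

Lines 2 and 3 deal with latent confounding. A variable outside $\mathbf R$ may be a spouse of variables inside it. Conditioning on such a spouse could hide the independence that makes $V$ non-removable. These two lines ensure that the relevant outside variables are ancestors of $V$.

**Proposition 4.** *Let $\mathbf C$ be closed, with $|\mathbf C|\ge2b$. An attempt performs $d^{O(1)}(n+2^d+|\mathbf C|\log|\mathbf C|)$ tests. With probability $\Omega(d^{-8})$, it returns a removable variable or a nonempty closed set of size at most $|\mathbf C|/2$.*

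Only the two initial guesses have to be right. The rounds of the descent may move against the true causal direction, which is why the success probability does not decay with $n$.

### 3.4 Analysis

**Theorem 1.** *There are an absolute constant $c$ and a randomized algorithm with the following property. On every selection-chordal MAG with $\Delta^+_{\rm in}\le d$, the algorithm returns a removable variable with probability one, and its expected number of CI tests is*

$$O\big(d^c\,(n\log n+2^d)\big).$$

*The algorithm does not need to know $d$.*

A *step of the recursion* reports a removable variable and its adjacencies, and then marginalizes that variable.

**Corollary 1.** *For fixed $d$, a single algorithm completes the first $t$ steps of the recursion with $O(tn\log n)$ expected tests, simultaneously for all $t$. Every algorithm that never errs needs at least $t(n-1)/2$ tests on some input.*

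The remaining lower bounds also apply to randomized algorithms that are correct only with probability $2/3$. They concern the expected number of tests on a worst-case input.

**Theorem 2.** *For $n\ge d+4$, finding a removable variable requires $\Omega(n+d^22^d)$ tests, even in DAGs of in-degree at most $d$.*

A *possible root cause* is a variable that has no arrowhead in some Markov equivalent MAG. By Proposition 1, this is the mirror image of a removable variable.

**Theorem 3.** *Each of the following tasks requires $\Omega(n^2)$ tests:*

1. *finding a possible root cause in a DAG of in-degree two whose skeleton is a tree;*
2. *finding a removable variable in a MAG with $\Delta^+_{\rm in}\le3$ that is promised to have one but need not be selection-chordal.*

In [1], chordality guarantees that a removable variable exists and can be recognized. Part 2 shows that it also governs the cost of the search.

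## 4 Concluding Remarks

For fixed $d$, a possible final effect can be found with nearly linearly many CI tests, while a possible root cause needs quadratically many. This gives a quantitative reason to run a recursion from the sinks.

Our bounds are tight up to a factor $d^{O(1)}\log n$. The exponent of $d$ is large and has not been optimized. Like the Markov boundary phase of L-MARVEL, DIVE uses large conditioning sets. The results concern an exact oracle, and we make no claim about finite samples. It remains open whether the logarithm or the randomization can be removed.

# Appendix

## A Removable Variables

**Proof of Proposition 1.** Orient the undirected edges acyclically and without unshielded colliders. This is possible by chordality. Call the result $\mathcal M'$. Endpoints of undirected edges have no parents or spouses in $\mathcal M$. Hence $\mathcal M'$ is ancestral, and its blocks have at most $d+1$ vertices.

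By [9, Theorem 3.18], m-separation is ordinary separation in the augmented graph of the anterior set of the query. The augmented graph joins two vertices when a collider path connects them. Let $\mathbf A$ be the anterior set in $\mathcal M$, and $\mathbf A'\subseteq\mathbf A$ the anterior set in $\mathcal M'$.

The two augmented graphs on $\mathbf A$ coincide, since every new collider path is a shielded triple. Each vertex of $\mathbf A\setminus\mathbf A'$ is an endpoint of an undirected edge. Delete these vertices in reverse topological order of $\mathcal M'$. When a vertex is deleted, its augmented neighbors are its parents, which are pairwise adjacent. The deletion therefore changes no other edge and no separation. So $\mathcal M$ and $\mathcal M'$ have the same m-separations, and $\mathcal M'$ is maximal.

A sink of an equivalent MAG without undirected edges is removable, by (R1) and (R2). For the converse we use [16, Lemma 1]. In a MAG without undirected edges, replacing $X\to Z$ by $X\leftrightarrow Z$ gives an equivalent MAG if the following conditions hold:

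- there is no other directed path from $X$ to $Z$;
- each parent of $X$ is a parent of $Z$, and each spouse of $X$ is a parent or spouse of $Z$;
- no discriminating path for $X$ ends with the edge $X\to Z$.

Let $X$ be removable, and let $Z$ be its first child in a topological order of $\mathcal M'$. The first condition holds by this choice. The other two follow from the two parts of (R1) and the absence of directed and almost directed cycles. After the replacement, $X$ is still removable by (R2). Repeating the replacement makes $X$ a sink. ∎

## B Proofs

### B.1 Preliminary lemmas

We use the following standard facts about MAGs without undirected edges.

- **(F1)** m-separation satisfies symmetry, decomposition, weak union, contraction, intersection and composition [11]. Moreover, $A\not\perp B\mid\mathbf F$ exactly when some walk from $A$ to $B$ has all its colliders in $\mathbf F$ and all its non-colliders outside $\mathbf F$ [12].
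- **(F2)** The projection $\mathcal M_{\mathbf U}$ onto $\mathbf U$ is a MAG without undirected edges. It preserves m-separations and ancestor relations. Its edges correspond to inducing paths, on which every non-collider lies outside $\mathbf U$ and every collider is an ancestor of an endpoint [9].
- **(F3)** Let $Z$ be a sink of the subgraph induced by an ancestral set $\mathbf A$. If $\mathbf K$ is the block of its district in that subgraph, then $Z\perp\mathbf A\setminus\mathbf K\mid\mathbf K\setminus\{Z\}$ [10].
- **(F4)** A chordal graph has a perfect elimination order ending with any prescribed clique. In a perfect elimination order, the later neighbors of a vertex form a clique that separates it from all other later vertices [14].

Two vertices are joined by a collider path exactly when they lie in a common block, and the path can then be taken inside that block. Thus **$Mb[X]$ is the union of the blocks containing $X$**. Also, two members of a block are dependent given any superset of the block.

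In a topological order, the last vertex of a block belongs to its district. Distinct blocks therefore have distinct last vertices. Every closed set is a final segment of some topological order.

**Lemma 1.** *If $X$ is the last vertex of a block $\mathbf K$, then $X\perp\mathbf O\setminus(De(X)\cup\mathbf K)\mid\mathbf K\setminus\{X\}$, and $Dep(X\mid\mathbf K\setminus\{X\})=De(X)$.*

*Proof.* Apply (F3) to the ancestral set $(\mathbf O\setminus De(X))\cup\{X\}$, which contains $\mathbf K$. Directed paths from $X$ avoid $\mathbf K\setminus\{X\}$, so all descendants remain dependent on $X$. ∎

**Lemma 2.** *Let $\mathbf R$ be closed and $V\in\mathbf R$. If $A\not\perp B\mid Mb[V]\cup\bar{\mathbf R}$ for all distinct $A,B\in Mb[V]$, then $Mb[V]$ is a block.*

*Proof.* Take a topological order that ends with $\mathbf R$, and let $Z$ be the last vertex of $Mb[V]$. Some block $\mathbf K\subseteq Mb[V]$ contains $V$ and $Z$, and $Z$ is its last vertex. The set $Mb[V]\cup\bar{\mathbf R}$ contains no proper descendant of $Z$. If $A\in Mb[V]\setminus\mathbf K$, then Lemma 1 and weak union give $Z\perp A\mid Mb[V]\cup\bar{\mathbf R}$, a contradiction. ∎

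**Lemma 3.** *Fix $\mathbf U\subseteq\mathbf O$. Link two districts of $\mathcal M$ if their blocks share a vertex outside $\mathbf U$. Each block of $\mathcal M_{\mathbf U}$ lies in the union of the blocks of one connected class of linked districts.*

*Proof.* Consider an edge of $\mathcal M_{\mathbf U}$ between $A$ and $B$ with an arrowhead at $B$, and an inducing path for it. This path has an arrowhead at $B$. Otherwise, following it from $B$ to the first collider or to $A$ would give a directed cycle or make $B$ an ancestor of $A$.

Assign to each edge of the path the district of its arrowhead endpoint or endpoints. The block of that district contains both ends of the edge. Edges that meet at a collider receive the same district. Edges that meet at a non-collider receive equal or linked districts.

Hence $A$ lies in a block from the class of the district of $B$. If the edge is $A\leftrightarrow B$, the district of $A$ belongs to that class too. Apply this to all edges with an arrowhead in a given district of $\mathcal M_{\mathbf U}$. ∎

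**Lemma 4.** *Let $\mathbf L$ be closed with $|\mathbf L|\ge b$, and let $|\mathbf F|\le d$. Fix a topological order that ends with $\mathbf L$. At least $|\mathbf L|/(2(d+1))$ vertices $X\in\mathbf L$ satisfy all of the following:*

- *$X$ is the last vertex of a maximal block;*
- *$|Mb(X)|\le b$;*
- *the district of $X$ is disjoint from $\mathbf F$.*

*Proof.* Every block that meets $\mathbf L$ has its last vertex in $\mathbf L$. Maximal blocks cover $\mathbf L$, so at least $|\mathbf L|/(d+1)$ vertices satisfy the first condition. They lie in distinct districts. At most $d\le|\mathbf L|/(4(d+1))$ of them violate the third condition.

At most $|\mathbf L|$ blocks meet $\mathbf L$, so $\sum_{X\in\mathbf L}|Mb(X)|\le|\mathbf L|\,d(d+1)$. Hence at most $|\mathbf L|/(4(d+1))$ vertices violate the second condition. ∎

**Lemma 5.** *Let $\mathbf R$ be closed. Suppose $V\in\mathbf R$ is not removable and $Mb(V)\setminus\mathbf R\subseteq Anc(V)$. Then $A\perp Z\mid\mathbf F\cup\bar{\mathbf R}$ for some distinct $A,Z\in Mb(V)$ and some $\mathbf F\subseteq Mb[V]$.*

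*Proof.* By (R1), there are a child $Z$ of $V$ and a vertex $A\in Mb(V)$ that are not adjacent. We may assume $Z\notin Anc(A)$. Indeed, if the first part of (R1) fails and $Z\in Anc(A)$, then $A$ is also a child of $V$, and we exchange the two. If the second part fails, the edge between $A$ and $V_m$ has an arrowhead at $V_m$. Since $V_m\to Z$, this excludes $Z\in Anc(A)$.

The set $\mathbf A=Anc(\{A,Z\})\cup\bar{\mathbf R}$ is ancestral, and $Z$ has no child in it. Let $\mathbf F$ be the block of the district of $Z$ within $\mathbf A$. The block of the district of $Z$ in $\mathcal M$ contains $V$, so it lies in $Mb[V]$. Hence $\mathbf F\subseteq Mb[V]$, and the hypothesis gives $\mathbf F\subseteq Anc(\{A,Z\})$.

If $A\in\mathbf F$, a collider path from $A$ to $Z$ inside $\mathbf F$ is an inducing path. This contradicts the maximality of $\mathcal M$. So $A\notin\mathbf F$, and (F3) and weak union finish the proof. ∎

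**Lemma 6.** *Let $\mathbf R$ be closed, and use the notation of Section 3.3.*

1. *If $\mathbf F$ separates two sets in $H_{\mathbf U}$, they are independent given $\mathbf F\cup\mathbf P$.*
2. *If $\Gamma[V]\subseteq\mathbf U$, the neighborhood of $V$ in $H_{\mathbf U}$ is $\Gamma(V)$.*
3. *Suppose $\mathbf W$ is a clique of $H_{\mathbf U}$. Then Audit$(\mathbf U)$ either finds a reversal that yields a closed subset of $\mathbf R$, or finishes, in which case $H_{\mathbf U}$ is chordal.*
4. *Let $\Gamma[Y]\subseteq\mathbf U\subseteq\mathbf U'$, and let $\mathbf Q\subseteq\Gamma(Y)$ be a clique of $H_{\mathbf U}$. If $H_{\mathbf U'}$ is chordal, then $\mathbf Q$ is a clique of $H_{\mathbf U'}$.*

*Proof.* (1) For graphoids, the pairwise Markov property implies the global one [13].

(2) The vertex $V$ is independent of $\mathbf O\setminus Mb[V]$ given $Mb(V)$, and $Mb[V]\subseteq\mathbf U\cup\mathbf P$. Weak union therefore excludes neighbors outside $\Gamma(V)$. Every block containing $V$ lies in $\mathbf U\cup\mathbf P$, so every member of $\Gamma(V)$ is a neighbor.

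(3) Suppose the current set $\mathbf U'$ differs from $\mathbf W$. In a topological order ending with $\mathbf R$, the last vertex of $\mathbf U'\cup\mathbf P$ lies in $\mathbf U'\setminus\mathbf W$. It is a sink of $\mathcal M_{\mathbf U'\cup\mathbf P}$, so it belongs to only one block of that projection. It is therefore simplicial in $H_{\mathbf U'}$, and Audit can always continue.

By (1), deleting a simplicial vertex creates no edge. If an edge disappears, we have a reversal whose smaller conditioning set contains $\bar{\mathbf R}$. If no edge ever disappears, the deletions followed by $\mathbf W$ form a perfect elimination order of $H_{\mathbf U}$.

(4) Suppose $A,B\in\mathbf Q$ are nonadjacent in $H_{\mathbf U'}$. They are dependent given $\mathbf U\cup\mathbf P$. By (1), $H_{\mathbf U'}$ contains a path from $A$ to $B$ with interior in $\mathbf U'\setminus\mathbf U$. Take a shortest such path. By (2), $Y$ is adjacent to its endpoints and to none of its interior vertices. This gives a chordless cycle of length at least four, a contradiction. ∎

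### B.2 Main results

**Proof of Proposition 2.** We first show that if $A\perp B\mid\mathbf F$, with $A,B\notin\mathbf F$, then

$$\mathbf J=Dep(A\mid\mathbf F)\cap Dep(B\mid\mathbf F)$$

is closed. By definition, $\mathbf J$ is disjoint from $\mathbf F\cup\{A,B\}$.

Let $V\in\mathbf J$ and $V\to V'$. Take connecting walks from $A$ to $V$ and from $B$ to $V$, and append this edge to both. They remain connecting at $V$, because $V\notin\mathbf F$. If $V'\in\{A,B\}$, one of them connects $A$ to $B$. If $V'\in\mathbf F$, joining them at the collider $V'$ connects $A$ to $B$. Both are impossible, so $V'\in\mathbf J$.

*Reversal.* Delete $A$ and $B$ from both conditioning sets. Add the elements of $\mathbf F'\setminus\mathbf F$ one at a time. At some step, $A\perp B\mid\mathbf F''$ and $A\not\perp B\mid\mathbf F''\cup\{V\}$. If $V$ were independent of $A$ or of $B$ given $\mathbf F''$, composition and weak union would contradict this dependence. So the set $\mathbf J$ for $\mathbf F''$ contains $V$.

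*Leak.* Let $\mathbf F=\mathbf O\setminus(\mathbf D\cup\{Z\})$. Composition gives $Y\perp\mathbf O\setminus(\mathbf D\cup\mathbf Q)\mid\mathbf Q$, and hence $Y\perp Z\mid\mathbf F$. If $V\perp Z\mid\mathbf F$, we have a reversal, and its closed set lies in $\mathbf D$.

Otherwise $V\ne Y$ and $V\in Dep(Z\mid\mathbf F)$. Also $V\in Dep(Y\mid\mathbf F)$, since otherwise contraction would give $Y\perp V\mid\mathbf Q$. Thus $Dep(Y\mid\mathbf F)\cap Dep(Z\mid\mathbf F)$ is a nonempty closed subset of $\mathbf D$. ∎

**Proof of Proposition 3.** Start with $\mathbf U=Mb[X]$. Let $Mb_{\mathbf U}$ denote Markov boundaries in $\mathcal M_{\mathbf U}$. While $X\in\mathbf U$, find $V\in\mathbf U$ such that every two members of $Mb_{\mathbf U}[V]$ are dependent given its other members. List $Mb_{\mathbf U}[V]$ if it contains $X$, and delete $V$ from $\mathbf U$.

Any sink of $\mathcal M_{\mathbf U}$ qualifies as $V$. There are at most $b+1$ iterations, each using $O(b^3)$ tests. By Lemma 2, applied in $\mathcal M_{\mathbf U}$ with $\mathbf R=\mathbf U$, the set $Mb_{\mathbf U}[V]$ is a block of $\mathcal M_{\mathbf U}$.

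We claim that every block of $\mathcal M_{\mathbf U}$ containing $X$ is contained in a block of $\mathcal M$. Initially this follows from Lemma 3: blocks of $\mathcal M$ containing $X$ lie inside $Mb[X]$, so their districts are linked to no others. When $V$ is deleted, apply Lemma 3 to $\mathcal M_{\mathbf U}$. Each new block lies in an old block or in $Mb_{\mathbf U}[V]$, which is itself an old block. This proves the claim, so each listed set is contained in a block.

Finally, let $\mathbf K\ni X$ be a maximal block of $\mathcal M$. When its first vertex $V$ is deleted, $\mathbf K\subseteq\mathbf U$, and so $\mathbf K\subseteq Mb_{\mathbf U}[V]$. The claim and maximality give equality. ∎

**Proof of Proposition 4.**

*Step 1: cost.* Outside lines 5–9, an attempt uses $O(bn+b^4+bd^22^d)$ tests. There are $\ell=O(\log|\mathbf C|)$ rounds, so $|\mathbf U|=O(b^2\ell)$. Within a round, only pairs in $\mathbf R\cup\mathbf W$ are tested. A round thus costs $O(b|\mathbf C|+|\mathbf U|^3)$. Since $\ell^3=O(|\mathbf C|)$, all rounds together cost $O(b^6|\mathbf C|\log|\mathbf C|)$.

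*Step 2: the guesses.* Take a topological order ending with $\mathbf C$, and let $\mathbf L$ be its last $\lfloor|\mathbf C|/2\rfloor$ vertices. Apply Lemma 4 and Proposition 3. With probability at least $1/(6(d+1)(b+1))$, we have $X\in\mathbf L$ and $\mathbf K_X$ is a block with last vertex $X$. By Lemma 1, $\mathbf R=De(X)\subseteq\mathbf L$ is then closed. If $|\mathbf R|<b$, Scan succeeds.

Otherwise apply Lemma 4 to $\mathbf R$, with $\mathbf F=\mathbf K_X\setminus\{X\}$. With probability at least $1/(2(d+1)(b+1))$, $\mathbf K_0$ is a block with last vertex $Y_0$, and its district avoids $\mathbf K_X\setminus\{X\}$. Then $\mathbf D_0=De(Y_0)\subseteq\mathbf R$.

Both events occur with probability $\Omega(d^{-8})$. Condition on them. We show that the attempt then gives up with probability at most $1/2$.

*Step 3: the set $\mathbf W$.* Failure of the first check in line 3 is a leak from $\mathbf R$. Failure of the second is a reversal with $\mathbf F'=\mathbf O$, because $\mathbf W\subseteq Mb(Y_0)$. In both cases the closed set lies in $\mathbf R$.

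Suppose both checks pass. The district of $Y_0$ lies in $Mb[Y_0]\subseteq\mathbf R\cup\mathbf K_X$, hence in $\mathbf R$. So $Y_0$ has neither a child nor a spouse in the ancestral set $Anc(Y_0)\cup\bar{\mathbf R}$. By (F3) and weak union, any $A\in\mathbf W\setminus Pa(Y_0)$ would fail the second check with $\mathbf F=Pa(Y_0)$. Therefore

$$\mathbf W\subseteq Pa(Y_0).\tag{1}$$

*Step 4: invariants.* We claim that, at the start of each round,

- $\mathbf D=Dep(Y\mid\mathbf Q\cup\mathbf P)\subseteq\mathbf D_0$;
- $\mathbf K_0\cup\Gamma[Y]\subseteq\mathbf U$, $\mathbf Q\subseteq\Gamma(Y)$ and $|\mathbf Q|\le b$;
- $\mathbf Q$ is a clique of $H_{\mathbf U}$.

Initially, the first statement follows from Lemma 1 and weak union, as $\mathbf P$ contains no descendant of $Y_0$. The others hold because $\mathbf K_0$ is a block disjoint from $\mathbf P$.

A failed check in line 5 or line 8 is a leak from $\mathbf D\subseteq\mathbf R$. The set $\mathbf W\subseteq\mathbf K_0$ is a clique of $H_{\mathbf U}$. So by Lemma 6(3), line 6 either yields a closed subset of $\mathbf R$ or shows that the enlarged $H_{\mathbf U}$ is chordal. In the latter case, $\mathbf Q$ remains a clique by Lemma 6(4), and the order in line 7 exists.

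By (F4) and Lemma 6, $\mathbf Q'$ is a clique contained in $\Gamma(Y')\subseteq\mathbf D\cup\mathbf Q$, and

$$Y'\perp(\mathbf T\cup\mathbf Q)\setminus(\mathbf Q'\cup\{Y'\})\mid\mathbf Q'\cup\mathbf P.\tag{2}$$

If line 8 passes, intersection gives

$$Y'\perp\mathbf O\setminus(\mathbf D\cup\mathbf Q\cup\mathbf P)\mid\mathbf Q\cup\mathbf Q'\cup\mathbf P.$$

Combining this with (2) by contraction gives $Dep(Y'\mid\mathbf Q'\cup\mathbf P)\subseteq\mathbf D$. The invariants are preserved.

*Step 5: progress.* Consider a round with $|\mathbf D|\ge b$. Call $V\in\mathbf D$ *heavy* if $\Gamma(V)\subseteq\mathbf D\cup\mathbf Q$ and $|\Gamma(V)|>b$.

In an order ending with $\mathbf R$, a block containing a heavy vertex $V$ has its last vertex in $\mathbf R\cap Mb[V]\subseteq\mathbf D\cup\mathbf Q$. There are therefore at most $2|\mathbf D|$ such blocks. The number of heavy vertices is at most $2|\mathbf D|\,d(d+1)/b\le|\mathbf D|/4$.

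Let $V_1,\dots,V_m$ be the samples, where $m=10b$. Condition on a sample $V_i$ with $|\Gamma(V_i)|\le b$, and fix $\mathbf F\subseteq\Gamma(V_i)$. Suppose that $\mathbf E=\mathbf D\cap Dep(V_i\mid\mathbf F\cup\mathbf P)$ has more than $|\mathbf D|/2$ elements. Since $|\mathbf D|\ge b\ge16$, the set $\mathbf E\setminus\{V_i\}$ contains at least $|\mathbf D|/8$ non-heavy vertices. The other samples miss all of them with probability at most $(7/8)^{m-1}$.

The probability that this happens for some $i$ and $\mathbf F$, or that all samples are heavy, is at most

$$m\,2^b(7/8)^{m-1}+4^{-m}<1/2.$$

Suppose neither happens and all checks pass. Then $\mathbf T$ is nonempty and consists of the non-heavy samples. By (2), no other member of $\mathbf T$ belongs to $Dep(Y'\mid\mathbf Q'\cup\mathbf P)$. This set therefore has at most $|\mathbf D|/2$ elements.

So each such round succeeds outright or halves $\mathbf D$ with probability at least $1/2$, and no round enlarges $\mathbf D$. The expected number of rounds is at most $2\log_2|\mathbf R|+1$. By Markov's inequality, the limit in line 4 is exceeded with probability at most $1/2$.

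*Step 6: the last three lines.* On reaching line 10, every vertex of $\mathbf D$ has its $H_{\mathbf U}$-neighborhood inside $\mathbf D\cup\mathbf Q\subseteq\mathbf U$. Applying (F4) to the subgraph induced by $\mathbf D\cup\mathbf Q$ gives a simplicial vertex $V\in\mathbf D$.

Failure of the check in line 10 is a leak from $\mathbf D_0$. If the check passes, then $Mb[V]=\Gamma[V]$ is a clique of $H_{\mathbf U}$. Moreover, (1) and $V\in De(Y_0)$ give

$$Mb(V)\setminus\mathbf R\subseteq\mathbf W\subseteq Anc(V).$$

A failed check in line 11 or line 12 is now a reversal with $\mathbf F'=\mathbf U\cup\mathbf P$, and its closed set lies in $\mathbf R$. If the check in line 11 passes, Lemma 2 gives $|Mb(V)|\le d$. If the check in line 12 also passes, Lemma 5 shows that $V$ is removable, and Scan returns it. ∎

**Proof of Theorem 1.** Every output is verified by (R2). Every set assigned to $\mathbf C$ is nonempty and closed by Proposition 2, whether or not the guesses were right. The final Scan therefore succeeds, at a cost of $O(b(n+d^22^d))$ tests.

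Each replacement at least halves $|\mathbf C|$ and takes $O(d^8)$ attempts in expectation. Summing the costs in Proposition 4 gives $d^{O(1)}(n+2^d)\log n$. If $\log_2n\le2d$, then $2^d\log_2n\le2d\,2^d$. Otherwise $2^d<\sqrt n$. The stated bound follows in both cases.

If $d$ is unknown, run the algorithm with parameters $j=1,2,\dots$. Stop run $j$ after $4B_j$ tests, where $B_j=c'j^c(n\log n+2^j)$ is the bound just proved. A run with a wrong parameter cannot output a wrong answer. Each run with $j\ge d$ succeeds with probability at least $3/4$. The expected total is at most

$$4\sum_{j\le d}B_j+4\sum_{i\ge1}4^{-i}B_{d+i},$$

which has the same form with a larger exponent $c$. ∎

**Proof of Corollary 1.** Marginalizing a removable variable gives an induced subgraph [1, Proposition 1]. This subgraph is selection-chordal and still has $\Delta^+_{\rm in}\le d$. Apply Theorem 1 and (R2) at each step.

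For the lower bound, run an algorithm that never errs on the empty graph. It must test every pair that contains a reported variable. Otherwise, the graph whose only edge joins an untested pair of this kind would give the same answers. There are at least $t(n-1)/2$ such pairs. ∎

## C Lower Bounds

Stop an algorithm after 100 times its worst-case expected number of tests. It remains correct with probability above $0.65$. It therefore suffices to consider deterministic algorithms that use at most $q$ tests and succeed with probability above $0.65$ on a random input.

**Lemma 7.** *Fix a reference answer for every test. Suppose that, on a random input, each fixed test differs from its reference answer with probability at most $\varepsilon$. Suppose also that each fixed output is correct with probability at most $0.6$. Then $q\ge1/(20\varepsilon)$.*

*Proof.* Running the algorithm on the reference answers determines at most $q$ tests and at most one output. Success on the random input requires that one of these tests differ or that this output be correct. Hence $q\varepsilon+0.6\ge0.65$. ∎

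**Proof of Theorem 2.** For the term $n$, choose a uniformly random ordered pair $(A,B)$ of distinct variables. Form a directed path that starts at $A$, visits the other variables in a fixed order, and ends at $B$. Only $A$ and $B$ are removable.

Take the reference answers from the path through all variables in the fixed order. For a test $X\perp Y\mid\mathbf F$, fix a member $Z$ of $\mathbf F$ between $X$ and $Y$ on the reference path, if there is one. The answer can differ only if $\{A,B\}$ meets $\{X,Y,Z\}$. Thus $\varepsilon\le6/n$, and Lemma 7 applies.

For the term $d^22^d$, we may assume $d\ge10$. Arrange $n-d$ variables as two internally disjoint directed paths from a source to a vertex $E$, each with at least one interior vertex. Let $\mathbf K$ be the set of the other $d$ variables, and make $E$ a parent of all of them.

Choose a pair $\{A,B\}\subseteq\mathbf K$ and a subset $\mathbf C\subseteq\mathbf K\setminus\{A,B\}$ uniformly at random. Order $\mathbf K$ as $\mathbf C$, then $A$ and $B$, then the rest. Include all forward edges in $\mathbf K$ except the one between $A$ and $B$. The in-degree is at most $d$. By (R1), no variable outside $\mathbf K$ and no variable in $\mathbf C$ is removable. A fixed output is thus correct with probability at most $1/2+1/d\le0.6$.

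Take the reference answers from a DAG of the same form in which $\mathbf K$ is complete. A test with an endpoint outside $\mathbf K$ does not depend on the edges within $\mathbf K$. This is because all paths into $\mathbf K$ pass through $E$, which is a parent of every member. Adjacent pairs in $\mathbf K$ are always dependent. Finally, $A\perp B\mid\mathbf F$ requires $(\mathbf F\cap\mathbf K)\setminus\{A,B\}=\mathbf C$. Hence $1/\varepsilon\ge\binom d22^{d-2}$, and Lemma 7 applies. ∎

**Proof of Theorem 3.** (1) The reference graph is a star whose edges point away from a fixed center $E$. Choose two leaves $A,B$ uniformly at random and reverse their edges.

In every equivalent MAG, $E$ is a collider between $A$ and $B$. For any other leaf $Z$, it is a non-collider between $A$ and $Z$, so $E\to Z$. Thus only $A$ and $B$ are possible root causes. Only tests with endpoints $A$ and $B$ can differ from the reference. Lemma 7 applies with $1/\varepsilon=\binom{n-1}2$.

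(2) Every undirected graph is the MAG of a DAG with one selection variable per edge [9]. By (R1), its removable vertices are its simplicial vertices.

Let $k=\lfloor n/4\rfloor-1$. On $4k$ fixed vertices, choose a uniformly random disjoint union $\mathcal G$ of $k$ four-cycles. Put the other four to seven vertices on a fixed chordless cycle. Obtain the input by completing one uniformly random cycle of $\mathcal G$ to a clique. Exactly the four vertices of this clique are removable, and $\Delta^+_{\rm in}=3$.

Run the algorithm on the graph before this completion. Say that a test *opens* a cycle of $\mathcal G$ if it is the first test with both endpoints in that cycle. Let $N$ be the number of cycles opened. The run on the actual input is identical unless the completed cycle is opened. The success probability is therefore at most $(\mathbb EN+1)/k$.

Let $r=\lceil k/4\rceil$. The run up to the $r$th opening is determined by the times of the openings and the cycles opened. There are at most $\binom qr$ choices of times. Given the preceding run, each opened cycle contains a known pair, so there are at most $3\binom{4k}2$ choices for it. Any $r$ specified disjoint cycles all occur with probability

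$$\prod_{i=0}^{r-1}\left(3\binom{4k-4i-1}3\right)^{-1}\le\left(3\binom{3k}3\right)^{-r}.$$

For large $k$, we have $\binom{4k}2/\binom{3k}3\le2/k$. If $q\le k^2/44$, then

$$\Pr(N\ge r)\le\binom qr\left(\frac2k\right)^r\le\left(\frac{8eq}{k^2}\right)^r\le2^{-r}.$$

The success probability is then at most $(r+k2^{-r}+1)/k=1/4+o(1)$. Hence $q=\Omega(n^2)$. ∎
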